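# The Optimal Rate of Nonlinear Lagrangian Root Finding for Almost Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chebyshev nonlinear Lagrangian reduces an inequality constrained problem to a monotone scalar equation, each evaluation of which is an unconstrained minimax problem. We determine how many exact evaluations this reduction needs for typical right-hand sides.

For every problem, with no convexity, continuity, or constraint qualification, and for almost every right-hand side whose optimal value lies in a given interval, a safeguarded secant method has error $(o(1)/k)^{k/2}$ after $k$ evaluations. Averaged over a cube of such right-hand sides, accuracy $\epsilon$ costs at most $(2+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ evaluations. No method with bounded Chebyshev weights improves the exponent $1/2$ or the constant $2$, even for continuously differentiable data. A randomized method attains the same optimal exponent, asymptotically, for every square locally Lipschitz system and almost every attainable right-hand side. Newton's method admits no universal superlinear rate, even for continuously differentiable functions.

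**Key Words.** Nonlinear Lagrangian, nonconvex optimization, secant method, Lipschitz equations, superlinear convergence, lower complexity bounds.

## 1. Introduction

Let $f_0,\ldots,f_m$ be real functions on an arbitrary set $X$. We study the problem

$$(\mathrm P_\theta)\qquad \inf_{x\in X} f_0(x),\qquad \text{s.t.}\quad f_i(x)\le\theta_i,\quad i=1,\ldots,m,$$

with optimal value $w(\theta)$. Goh and Yang (Ref. 1) proposed to find $w(\theta)$ as a root of the minimum value of a Chebyshev Lagrangian. We use the additive form

$$\psi_\theta(t)=\inf_{x\in X}\max\{f_0(x)-t,\ f_1(x)-\theta_1,\ \ldots,\ f_m(x)-\theta_m\}.\tag{1}$$

For positive data, the quotient form in Ref. 1 becomes (1) on taking logarithms.

Suppose that $w(\theta)$ is finite. At $t=w(\theta)$, no point makes the maximum in (1) negative, and a minimizing sequence drives it to zero. Hence $\psi_\theta(w(\theta))=0$. The function $\psi_\theta$ is finite, nonincreasing, and 1-Lipschitz. If $|t-w(\theta)|\le\epsilon$, any minimizer in (1) is $\epsilon$-feasible and has cost at most $w(\theta)+2\epsilon$.

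Each evaluation of $\psi_\theta$ is a global minimax problem, so the merit of the reduction depends on the number of evaluations. Ref. 1 reports that about four secant steps solve a smooth example, and asks for efficient algorithms. For convex programs, $\psi_\theta$ is convex, and the theory of level-set methods rests on this fact (Refs. 2–4). Without convexity or smoothness, the guarantee available is that of bisection.

Bisection is optimal in the worst case (Ref. 5). It can be improved on average when the function is drawn from a particular distribution (Ref. 6), and $O(\ln\ln(1/\epsilon))$ evaluations suffice on average for certain smooth random functions (Ref. 7). For Lipschitz equations, Newton's method can fail (Ref. 8), and the standard superlinear theory of Newton and secant methods assumes semismoothness (Refs. 9–10). Rates of the form $(C/k)^{k/2}$ are known for quasi-Newton methods when the objective is strongly convex with Lipschitz Hessian (Ref. 11).

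Here the problem is arbitrary, and only the right-hand side is typical. We prove the following.

(a) For every problem and almost every $\theta$ with $w(\theta)$ in a given interval, safeguarded secant iterates satisfy $\sqrt k\,|t_k-w(\theta)|^{1/k}\to0$. There is also a bound on the mean cost which is uniform over all normalized problems with $m$ constraints (Theorem 3.1).

(b) One randomized method solves every locally Lipschitz system $F(x)=y$ in $\mathbb R^d$, for almost every $y$ in the range of $F$, with error at most $k^{-(1/2-o(1))k}$ after $k$ evaluations (Theorem 4.1). This covers Kuhn–Tucker systems with equality constraints, when the gradients are locally Lipschitz.

(c) The exponent $1/2$ is optimal in (b), and it is optimal in (a) among methods with bounded weights. This remains true for continuously differentiable data and for randomized methods which use derivatives (Theorem 5.1).

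(d) Newton's method satisfies no bound of this kind (Theorem 5.2).

Superlinear convergence at a point of differentiability is elementary. The difficulty lies in the rate, because difference quotients may converge arbitrarily slowly at almost every point. However, a secant step depends only on the difference between two successive quotients. These differences behave like the increments of a bounded martingale, so that $k$ of them add up to $o(\sqrt k)$. The analytic estimates behind this observation are of a classical type (Refs. 12–14). To our knowledge, their use in root finding and the results (a)–(d) are new.

Section 2 contains these estimates. Section 3 treats the nonlinear Lagrangian, Section 4 treats systems, and Section 5 gives the lower bounds. An example follows in Section 6, and limitations are discussed in Section 7.

## 2. Variation of Difference Quotients

We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $B(z,r)$ for the closed cube with center $z$ and radius $r$. The operator $E_j$ averages over dyadic cubes of side $2^{-j}$.

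**Definition 2.1.** Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz with compact support. Put $M_j=E_j(DF)$ and

$$\rho_j(x,h)=\big|2^j[F(x+2^{-j}h)-F(x)]-M_j(x)h\big|,\qquad |h|\le1 .$$

Let $b_j(x)$ be the supremum of $\rho_j(x,\cdot)$ if $d=1$, and its root mean square if $d\ge2$.

The first lemma is a form of the estimate of Dorronsoro (Ref. 12). We prove it by the comparison with dyadic martingales used in Ref. 13.

**Lemma 2.1.** There is a constant $C$, depending only on $d$, such that

$$\sum_{j\ge0}\big(\|b_j\|_2^2+\|M_{j+1}-M_j\|_2^2\big)\le C\|DF\|_2^2 .$$

**Proof.** We work entrywise. The differences $D_i=M_i-M_{i-1}$, $i\in\mathbb Z$, are orthogonal and sum to $DF$. This bounds the second series. Define

$$T_ju(x,h)=\int_0^1u(x+s2^{-j}h)\,ds-E_ju(x),$$

so that $\rho_j=|(T_jDF)h|$. We claim that

$$\|T_jD_i\|_{L^2(dx\,dh)}\le C2^{-|i-j|/4}\|D_i\|_2.\tag{2}$$

Let $i\le j$. Then $E_jD_i=D_i$. Since $D_i$ is constant on cubes of side $2^{-i}$,

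$$\|D_i(\cdot+z)-D_i\|_2^2\le C2^i|z|\,\|D_i\|_2^2,\qquad |z|\le2^{-j},$$

and (2) follows.

Let $i>j$. Then $E_jD_i=0$. The integral in $T_j$ is a Fourier multiplier of modulus at most $\min\{1,2^{j+1}/|\xi\cdot h|\}$. The mean of its square over $h$ is at most $C\min\{1,2^j/|\xi|\}$. This proves (2) for the frequencies $|\xi|>2^{(i+j)/2}$. Let $P$ be the projection onto the remaining frequencies. As $E_{i-1}D_i=0$, the Poincaré inequality gives

$$\|PD_i\|_2^2=\langle D_i,\,PD_i-E_{i-1}PD_i\rangle\le C2^{-i}2^{(i+j)/2}\|D_i\|_2\|PD_i\|_2 .$$

This completes the proof of (2).

If $d=1$, put $U=h\,T_jD_i$. Then $U(x,0)=0$ and $\partial_hU=D_i(x+2^{-j}h)-E_jD_i(x)$. Hence

$$\big\|\sup_h|U|\big\|_2^2\le2\|U\|_{L^2(dx\,dh)}\|\partial_hU\|_{L^2(dx\,dh)}\le C2^{-|i-j|/4}\|D_i\|_2^2 .$$

In every dimension, therefore, $\|b_j\|_2\le C\sum_i2^{-|i-j|/8}\|D_i\|_2$. Young's convolution inequality finishes the proof. □

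The scales visited by an algorithm depend on the root, so we need a bound which holds for all choices of scales at once. Define

$$V_k=\sup_{0\le j_0\le\cdots\le j_k}\ \sum_{l=1}^k|M_{j_l}-M_{j_{l-1}}|,\qquad W_k=V_k+\sup_{J\subset\{0,1,\ldots\},\ \#J\le k}\ \sum_{j\in J}b_j .$$

**Lemma 2.2.** Let $d=1$, and let $F$ be 1-Lipschitz and supported in $[-4,4]$. Then:

(i) $\int_{-1}^1W_k\le C\sqrt k$, with an absolute constant $C$;

(ii) $W_k(x)=o(\sqrt k)$ for almost every $x\in[-1,1]$.

**Proof.** For the second term of $W_k$, both assertions follow from Lemma 2.1 and the Cauchy–Schwarz inequality. In (ii), the latter is applied to a tail of the convergent series $\sum b_j(x)^2$.

For $V_k$, we use the stopping-time argument familiar from Ref. 14. On each of $[-1,0]$ and $[0,1]$, the sequence $(M_j)_{j\ge0}$ is a martingale bounded by 1. Given $\lambda>0$, stop it whenever it has moved by at least $\lambda$ since the previous stop. Let $\Delta_l$ be the resulting increments. Replacing $M_j$ by its value at the latest stop changes it by less than $\lambda$. Thus

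$$V_k\le2k\lambda+\sum_l|\Delta_l|\le2k\lambda+\lambda^{-1}\sum_l\Delta_l^2.\tag{3}$$

By optional stopping, $\sum\Delta_l^2$ has mean at most 1. The choice $\lambda=k^{-1/2}$ proves (i).

For (ii), we use the Skorokhod embedding (Ref. 15, Theorem A.1). It gives a Brownian motion and nondecreasing times $T_j$ at which its values have the joint law of $(M_j-M_0)$, with $\mathbb ET_j=\mathbb E(M_j-M_0)^2$. In particular, $T_j$ converges almost surely to a finite limit.

Apply the same stopping rule to the Brownian path on a rational interval $[a,b]$. The durations between stops are independent and identically distributed, with mean $\lambda^2$ and variance $O(\lambda^4)$. By Chebyshev's inequality, more than $2(b-a)/\lambda^2$ stops occur with probability $O(\lambda^2)$. By the Borel–Cantelli lemma, this happens for only finitely many $\lambda=2^{-n}$. The first inequality in (3) then shows that, for all large $k$, any $k$ consecutive increments of the path in $[a,b]$ have absolute sum at most $6\sqrt{k(b-a)}$.

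Almost surely, this holds for all rational intervals. All but finitely many $T_j$ lie in an arbitrarily short one, and the others contribute $O(1)$ to $V_k$. Hence $V_k=o(\sqrt k)$. □

## 3. Secant Method for the Nonlinear Lagrangian

We assume that an interval containing $w(\theta)$ is known. After a shift and a common scaling of the data, it is $[0,1]$. Put

$$\Theta=\{\theta\in\mathbb R^m\mid 0\le w(\theta)\le1\}.$$

All trial points below are projected onto $[0,1]$.

**Halving Routine.** Given $t$ with residual $R=\psi_\theta(t)\ne0$, evaluate $\psi_\theta$ at $t+2^iR$, $i=0,1,\ldots$, until $\psi_\theta/R\le1/2$. If this ratio is at least $-1/2$, return the last point. Otherwise, bisect between that point and $t$, keeping residuals of opposite signs, until $|\psi_\theta|\le|R|/2$.

**Algorithm S.** Choose $t_0\in[0,1]$, write $R_k=\psi_\theta(t_k)$, and obtain $t_1$ from $t_0$ by the halving routine. For $k\ge1$, evaluate $\psi_\theta$ at the secant point

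$$t^+=\frac{R_{k-1}t_k-R_kt_{k-1}}{R_{k-1}-R_k}.$$

Accept it as $t_{k+1}$ if its residual has modulus at most $|R_k|/2$. Otherwise, obtain $t_{k+1}$ from $t_k$ by the halving routine. If a residual vanishes, all later iterates equal the current one.

Let $N_\epsilon(\theta)$ be the number of evaluations made up to the first iterate with $|t_k-w(\theta)|\le\epsilon$.

**Theorem 3.1.** Universal Rate of the Secant Method. Let $X$ and $f_0,\ldots,f_m$ be arbitrary.

(i) For almost every $\theta\in\Theta$, only finitely many secant points are rejected, and

$$\lim_{k\to\infty}\sqrt k\;|t_k-w(\theta)|^{1/k}=0 .$$

(ii) If $K\subset\Theta$ is a translate of $[0,1]^m$, then

$$\int_KN_\epsilon(\theta)\,d\theta\le(2+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)},\qquad\epsilon\to0,$$

where the term $o(1)$ depends only on $m$ and $\epsilon$.

**Proof.**

*Step 1. Reduction to one function.* Fix $\theta^0\in\Theta$, put $g=\psi_{\theta^0}$, and let $\theta=\theta^0+y(1,\ldots,1)\in\Theta$. By (1),

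$$\psi_\theta(t)=g(t-y)-y .$$

Thus, up to a translation of $t$, the algorithm solves $g=y$. The number $\tau=w(\theta)-y$ is a root, and all translated iterates lie within distance 1 of it.

We treat $\tau\in[-1,1]$; other intervals follow by translation. Extend $g-g(0)$ from $[-2,2]$ to a function as in Lemma 2.2, and let $M_j,b_j,W_k$ refer to this function at the point $\tau$. Define

$$Q=Q(\tau)=\sup_{0<|h|\le1}\frac{|h|}{|g(\tau+h)-g(\tau)|}\ \ge1 .$$

If $Q(\tau)>\lambda$, then $\tau$ lies in an open interval $I\subset(-3,3)$ whose image under $g$ is shorter than $\operatorname{length}(I)/\lambda$. Every compact subset of the union of these intervals is covered by a finite subfamily with overlap at most two. Consequently,

$$\operatorname{meas}\ g(\{\tau\in[-1,1]\mid Q(\tau)>\lambda\})\le12/\lambda.\tag{4}$$

Moreover, $g$ does not increase Lebesgue measure. An exceptional set of roots therefore gives an exceptional set of values $y$ which is no larger.

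*Step 2. The error recursion.* Assume that $Q<\infty$, and consider the iterates with nonzero residual. Put

$$e_k=w(\theta)-t_k,\qquad q_k=e_k/R_k\in[1,Q],\qquad A_k=\sum_{i=1}^k|q_i-q_{i-1}| .$$

Before projection, the secant point satisfies

$$w(\theta)-t^+=\frac{R_{k-1}R_k}{R_{k-1}-R_k}\,(q_k-q_{k-1}).$$

Projection does not increase the error, and $|R_k|\le|R_{k-1}|/2$. So the residual at the secant point has modulus at most $2|R_k|\,|q_k-q_{k-1}|$. In particular, a rejection forces $|q_k-q_{k-1}|>1/4$. Whether or not the point is rejected, we obtain

$$|R_{k+1}|\le2|q_k-q_{k-1}|\,|R_k| .$$

The arithmetic–geometric mean inequality now gives

$$|e_{k+1}|\le Q\,(2A_k/k)^k.\tag{5}$$

In the halving routine, the doubling ends at some $i\le\lceil\log_2Q\rceil$. While bisection continues, its bracket is longer than $|R|$, so at most $i$ bisections follow. Hence $t_{k+1}$ is obtained with at most

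$$k+1+(1+4A_k)(2\log_2Q+3)\tag{6}$$

evaluations.

*Step 3. A bound for $A_k$.* Define $j_i\ge0$ by $2^{-j_i-1}<|e_i|\le2^{-j_i}$. Since $-1/q_i$ is a difference quotient of $g$ at $\tau$, we have $|1/q_i+M_{j_i}|\le2b_{j_i}$. Therefore

$$|q_i-q_{i-1}|\le Q^2\big(|M_{j_i}-M_{j_{i-1}}|+2b_{j_i}+2b_{j_{i-1}}\big).$$

Let $L=\lceil\log_2Q\rceil+1$. If $l\ge i+L$, then $|e_l|\le Q2^{-L}|e_i|\le|e_i|/2$, and so $j_l>j_i$. As $i$ runs through one residue class modulo $L+1$, the pairs $\{j_{i-1},j_i\}$ thus span disjoint, increasing ranges. Each class contributes at most $4Q^2W_{2k}$ to $A_k$. Since $L+1\le3Q$,

$$A_k\le12\,Q^3\,W_{2k}.\tag{7}$$

*Step 4. Proof of (i).* By (4) and Section 2, for almost every $y$ we have

$$Q<\infty,\qquad W_k=o(\sqrt k),\qquad b_j\to0,$$

and $M_j$ converges. Then (5) and (7) give the stated rate. Also $q_k$ converges, so only finitely many rejections occur. The iterates are Borel functions of $\theta$, and the monotone function $w$ is Lebesgue measurable. Fubini's theorem along the diagonal direction proves (i).

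*Step 5. Proof of (ii).* The cube $K$ is covered by diagonal segments, with $0\le y\le1$, issuing from its $m$ lower faces. On these segments $\tau\in[-1,1]$. A measurable set which meets each segment in $y$-measure at most $\alpha$ has measure at most $m\alpha$.

Fix $\eta\in(0,1/10)$, and put

$$n=\ln(1/\epsilon),\qquad k=\left\lceil\frac{n}{(1/2-5\eta)\ln n}\right\rceil .$$

By (4) and Lemma 2.2(i), we have $Q\le n^\eta$ and $W_{2k}\le n^\eta\sqrt k$ outside a set of $y$-measure $O(n^{-\eta})$. For such $y$, (5) and (7) yield

$$|e_{k+1}|\le n^\eta\big(24n^{4\eta}/\sqrt k\big)^k\le\epsilon$$

when $n$ is large, while (6) is at most $(1+o(1))k$. Thus $N_\epsilon\le(1+o(1))k$ outside a subset of $K$ of measure $O(mn^{-\eta})$.

Whenever $Q<\infty$, the bound $|e_i|\le Q2^{-i}$ gives

$$N_\epsilon\le1+(\log_2(Q/\epsilon)+1)(2\log_2Q+4).$$

Together with (4), this shows that $\int_KN_\epsilon^2=O(mn^2)$. By the Cauchy–Schwarz inequality, the exceptional set contributes $O(mn^{1-\eta/2})=o(k)$ to the integral. Letting $\eta\to0$ proves (ii). □

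**Remark 3.1.** After Step 1, the proof concerns only the equation $g(t)=y$. Both conclusions therefore hold for every monotone 1-Lipschitz function on $[0,1]$, with $y$ running over its range.

## 4. Lipschitz Systems and Equality Constraints

Equality constraints are left open in Ref. 1, and they destroy the monotonicity of $w$. We now show that the exponent $1/2$ requires neither monotonicity nor a single variable.

Let $F:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz, and put $R(x)=F(x)-y$. Like the method of Shamanskii (Ref. 16), the following method reuses one approximate Jacobian for several steps. The sample points are randomized because, for $d\ge2$, Lemma 2.1 controls the remainder only in mean square.

**Algorithm T.** List all pairs $(z,r)$ with $z\in\mathbb Q^d$ and rational $r>0$, and start with the first. Cycle $n=3,4,\ldots$ uses the parameters

$$p_n=\lceil\ln n\rceil,\qquad\gamma_n=\min\{1/10,\ n^{-1/2}\ln^5n\}.$$

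Step 1. Draw $u_0$ uniformly from $B(z,r)$. For $l=1,\ldots,d$, draw $u_l$ uniformly from $B(z+4dr\,\mathbf e_l,r)$, where $\mathbf e_l$ is the $l$th unit vector. Let $A$ be the matrix of the affine map which interpolates $F$ at these points.

Step 2. If $A$ is invertible, put $x_0=u_0$. For $i=1,\ldots,p_n$, draw $x_i$ uniformly from

$$B\big(x_{i-1}-A^{-1}R(x_{i-1}),\ \gamma_n^ir\big).$$

Put $z'=x_{p_n}$ and $r'=2|A^{-1}R(z')|$. Stop if $r'=0$.

Step 3. If $A$ is invertible, $|z'-z|\le2r$, and $r'\le r/2$, continue with $(z',r')$. Otherwise, restart with the next pair in the list. The counter $n$ is not reset.

The matrix with columns $u_l-u_0$ has the form $4dr(I+E)$ with $|E|\le1/2$. So the interpolation is always well conditioned. A complete cycle uses $d+1+p_n$ evaluations.

**Theorem 4.1.** Universal Rate for Lipschitz Systems. Let $F$ be locally Lipschitz. For almost every $y\in F(\mathbb R^d)$, the following holds with probability one. Algorithm T either stops at a solution, or there is a solution $x^*$ such that the center $z^{(k)}$ held after $k$ evaluations satisfies

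$$|z^{(k)}-x^*|\le k^{-(1/2-o(1))k}.$$

**Proof.** Apply Lemma 2.1 to countably many cutoffs of $F$. Call $x$ *regular* if $DF(x)$ exists and is invertible, and if the numbers

$$a_j=b_j(x)+|M_{j+1}(x)-M_j(x)|$$

are square summable. Locally Lipschitz maps preserve null sets. By the area formula, the set where $DF$ is singular also has a null image. Hence, for almost every $y$, all solutions are regular. They are then isolated, and so countable. Fix such a $y\in F(\mathbb R^d)$.

*Local convergence.* Let $x^*$ be a solution. Suppose that

$$|z-x^*|\le r\le r^*,\tag{8}$$

where $r^*=r^*(x^*)$ is small. By differentiability, $A$ is close to $DF(x^*)$, and

$$|x-A^{-1}R(x)-x^*|\le|x-x^*|/20,\qquad x\in B(x^*,2r).$$

Whatever the random draws, it follows that $|x_i-x^*|\le r/5$ for $i\ge1$, and that

$$1.9\,|z'-x^*|\le r'\le2.1\,|z'-x^*|.\tag{9}$$

The cycle is therefore accepted, and (8) persists.

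*Global convergence.* Suppose that the algorithm does not stop. Some pair in the list satisfies (8), so there are only finitely many restarts. After the last one, the radii $r_n$ halve at each cycle, and the centers $z_n$ converge to a point $x^*$ with $|z_n-x^*|\le4r_n$. The matrices $A$ stay bounded, so $R(x^*)=0$. Thus $x^*$ is regular and $A\to DF(x^*)$. It follows that $r_{n+1}=(2+o(1))|z_{n+1}-x^*|$, and (8) eventually holds.

*Rate.* Since the solutions are countable, we may fix one of them, $x^*$, and study the cycles which begin with (8). Constants may depend on $F$ and $x^*$.

Consider such a cycle, and write $\gamma=\gamma_n$ and $p=p_n$. For $0\le i\le p$, define $j(i)$ by

$$2^{-j(i)-1}<(4d+2)\gamma^ir_n\le2^{-j(i)} .$$

Put $j_n=j(0)$ and $M=M_{j_n}(x^*)$. All the $j(i)$ lie in $[j_n,j_n+L_n]$, where $L_n=\lceil C\ln^2n\rceil$. Let

$$s_n=a_{j_n}+\cdots+a_{j_n+L_n}.$$

Let $u$ be uniform in a cube of radius $\gamma^ir_n$ contained in $B(x^*,(4d+2)\gamma^ir_n)$. Its density is at most a constant multiple of the uniform density on $B(x^*,2^{-j(i)})$. Therefore

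$$\mathbb E\,|R(u)-M(u-x^*)|\le C\gamma^ir_ns_n.\tag{10}$$

Call $u$ *accurate* if the remainder in (10) is at most $c\gamma^{i+1}r_n$, where $c>0$ is a small constant. By Markov's inequality, this fails with probability at most $Cs_n/(c\gamma)$.

Suppose that $u_0,\ldots,u_d$ are accurate. Then $|A-M|\le Cc\gamma$. If, in addition, $x_i$ is accurate and $|x_i-x^*|\le2\gamma^ir_n$, then for $c$ small enough

$$|x_i-A^{-1}R(x_i)-x^*|\le\gamma^{i+1}r_n .$$

The next point is then drawn from a cube inside $B(x^*,2\gamma^{i+1}r_n)$, and (10) applies to it conditionally on the past. By induction and (9),

$$r_{n+1}\le5\gamma_n^{p_n}r_n,\tag{11}$$

except with conditional probability at most $Cp_ns_n/\gamma_n$.

The indices $j_n$ increase strictly. By the Cauchy–Schwarz inequality, on every path,

$$\sum_{n\le N}s_n\le(L_N+1)\sqrt N\Big(\sum_ja_j^2\Big)^{1/2}.$$

Hence the number $B_N$ of failures of (11) up to cycle $N$ has mean $O(N/\ln^2N)$. The series $\sum_l2^{-l}B_{2^l}$ thus converges almost surely, which gives $B_N=o(N)$. The radius decreases even when (11) fails. On the event that (8) eventually holds, we conclude that

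$$\ln(1/r_N)\ge(1/2-o(1))N\ln^2N .$$

During cycle $N$, the number of evaluations made is $k=(1+o(1))N\ln N$. Since $k\ln k=(1+o(1))N\ln^2N$, the theorem follows. □

**Corollary 4.1.** Let $f_0,\ldots,f_m$ and $h_1,\ldots,h_q$ have locally Lipschitz gradients on $\mathbb R^n$. For almost every $(v,\theta,b)$ for which the problem

$$\min\ f_0(x)-v\cdot x,\qquad\text{s.t.}\quad f_i(x)\le\theta_i,\quad h_j(x)=b_j,$$

has a Kuhn–Tucker point, Algorithm T almost surely converges to such a point and its multipliers at the rate of Theorem 4.1.

**Proof.** With $\lambda_i^\pm=\max\{\pm\lambda_i,0\}$, apply the theorem to

$$F(x,\lambda,\mu)=\Big(\nabla f_0+\sum_i\lambda_i^+\nabla f_i+\sum_j\mu_j\nabla h_j,\ \ (f_i+\lambda_i^-)_i,\ \ h\Big).$$

The equation $F=(v,\theta,b)$ is the Kuhn–Tucker system, with multipliers $(\lambda^+,\mu)$. □

## 5. Lower Bounds

One model covers both preceding sections. Let $\Phi$ be the class of continuously differentiable functions $\phi:\mathbb R\to\mathbb R$ which satisfy $1/2\le\phi'\le3/2$ and equal the identity outside $[0,1]$. Fix $\Gamma\ge1$.

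**Definition 5.1.** A *method* is given $y\in[0,1]$ and seeks $\phi(y)$. At step $k$, it produces an estimate $s_k$ and a query $(t_k,\lambda_k)\in\mathbb R\times[0,\Gamma]$. These are Borel functions of $y$, a random seed, and the earlier answers. The answer is $(u,\phi'(u))$, where $u$ is the solution of

$$\phi(u)+\lambda_k(u-y)=t_k.\tag{12}$$

To see the connection with Section 3, take

$$X=\mathbb R,\qquad f_0(x)=1-\phi(x),\qquad f_1(x)=x,\qquad\theta=y.\tag{13}$$

Then $w(\theta)=1-\phi(y)\in[0,1]$. For $\lambda_k>0$, the solution of (12) is the minimizer of the weighted Chebyshev Lagrangian

$$\max\{f_0(x)-(1-t_k),\ \lambda_k[f_1(x)-\theta]\}.$$

For $\lambda_k=0$, a query evaluates $\phi^{-1}$ and its derivative. This covers the systems $F(x)=(\phi^{-1}(x_1),x_2,\ldots,x_d)$ of Section 4, with the other components of the right-hand side regarded as part of the seed.

**Theorem 5.1.** Optimality of the Exponent. For every method there is $\phi\in\Phi$ such that, for almost every $y\in[0,1]$ and almost every seed, $s_k\ne\phi(y)$ for all $k$, and

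$$|s_k-\phi(y)|\ge k^{-(1/2+o(1))k}.$$

Consequently, accuracy $\epsilon$ requires at least $(2-o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ queries, both almost everywhere and in the mean.

**Proof.**

*A random function.* Put

$$\beta_j=\frac1{\sqrt j\,\ln j},\qquad m_j=\lceil\sqrt j\,\ln^2j\rceil,\qquad H(u)=\frac{\sin^2(\pi u)}{\pi}.$$

Choose $3\le n_1<n_2<\cdots$ with $\sum_{j\ge n_s}\beta_j^2\le8^{-s-4}$. The levels $n_s\le j<n_{s+1}$ form block $s$. Let $\ell_{n_1}=1$ and $\ell_{j+1}=\ell_j/m_j$. At level $j$, divide $[0,1]$ into cells of length $\ell_j$.

Attach to each cell $I$ an independent variable $\xi_I$, uniform on $[-1,1]$. Start from the identity. Level by level, add on each cell $I$ of level $j$ the term

$$\chi_I\,\xi_I\,\beta_j\ell_jH(u/\ell_j).$$

The switch $\chi_I$ is defined as follows. If $j$ is in block $s$, let $S$ be the derivative of the sum of the terms already added at the earlier levels of that block. Set $\chi_I=1$ if $\sup_I|S|\le2^{-s-2}$, and $\chi_I=0$ otherwise. Thus $\chi_I$ depends only on the variables of the strict ancestors of $I$.

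Each term is continuously differentiable, since $H$ and $H'$ vanish at the integers. Every partial sum of derivatives within block $s$ is bounded by $2^{-s-2}+\beta_{n_s}\le2^{-s-1}$. So the functions $\phi_j$ obtained after level $j$ belong to $\Phi$, and they converge in $C^1$ to some $\phi\in\Phi$.

Fix $y$ which is not an endpoint of any cell. Let $I_j$ be the closed cell of level $j$ containing $y$, with variable $\xi_j$ and switch $\chi_j$. For $j$ in block $s$, the oscillation of $S$ on $I_j$ is at most

$$2\pi\sum_{n_s\le i<j}\beta_i\ell_j/\ell_i\le2\pi\beta_{n_s}\le2^{-s-3}.$$

The first vanishing switch $\chi_j$ in the block therefore requires

$$\Big|\sum_{n_s\le i<j}\xi_i\beta_iH'(y/\ell_i)\Big|>2^{-s-3}.$$

By Kolmogorov's inequality, this happens somewhere in the block with probability at most $2^{-s}$. Hence, almost surely, $\chi_j=1$ for all large $j$.

*What a query reveals.* Let $\mathcal F_j$ be generated by the seed, the variables of all cells not containing $y$, and the $\xi_i$ with $i\le j$. The number $v_j=\phi_j(y)$ and the restriction of $\phi$ to the complement of $I_{j+1}$ are $\mathcal F_j$-measurable. The function $\phi-\phi_j$ is 1-Lipschitz and vanishes at the ends of $I_{j+1}$, so $|\phi(y)-v_j|\le\ell_{j+1}$.

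Suppose that

$$\min\{|t_k-v_j|,\ |s_k-v_j|\}>(\Gamma+3)\ell_{j+1}.\tag{14}$$

Then the solution of (12) lies outside $I_{j+1}$. The answer to the query is thus determined by $\mathcal F_j$. Moreover,

$$|s_k-\phi(y)|\ge\ell_{j+1}.\tag{15}$$

We now run the method in stages $j=n_1,n_1+1,\ldots$. At the start of stage $j$, one estimate and one query are pending, and both are $\mathcal F_{j-1}$-measurable. Reveal $\xi_j$. If (14) holds, answer the query and let the method produce the next one. Otherwise, call the stage *idle* and keep the query pending.

We have $v_j=v_{j-1}+\chi_j\xi_j\beta_j\ell_jH(y/\ell_j)$ and $\beta_jm_j\ge\ln j$. So, when $\chi_j=1$, the conditional probability of an idle stage is at most

$$\pi_j(y)=\min\Big\{1,\ \frac{2(\Gamma+3)}{H(y/\ell_j)\ln j}\Big\}.$$

The digits of a uniform $y$ in the mixed base $(m_j)$ are independent, and $m_j\to\infty$. By the strong law of large numbers, for almost every $y$ and every rational $\delta>0$, the indices with $\operatorname{dist}(y/\ell_j,\mathbb Z)<\delta$ have upper density at most $2\delta$. For such $y$, the Cesàro means of $\pi_j(y)$ tend to zero. The strong law for bounded martingale differences then shows that the idle stages have density zero almost surely.

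Hence query $k$ is answered at a stage $j=(1+o(1))k$. Since $\ln(1/\ell_{j+1})=(1/2+o(1))j\ln j$, inequality (15) gives the asserted bound. By Fubini's theorem, one realization of $\phi$ works for almost every $y$ and almost every seed. Inverting the bound gives the query count, and Fatou's lemma gives its mean. □

For $m=1$, Theorems 3.1 and 5.1 identify the best possible mean cost, including its leading constant. The next result shows that the difference quotient in the secant step cannot be replaced by the exact derivative.

**Theorem 5.2.** No Universal Rate for Newton's Method. Let $\eta_k>0$ and $\eta_k\to0$. There is a continuously differentiable $g:\mathbb R\to\mathbb R$, with $|g'-1|\le1/9$, such that, for almost every $y$, the Newton iterates for $g(t)=y$ starting at $t_0=0$ satisfy

$$|t_k-g^{-1}(y)|^{1/k}\ge\eta_k\qquad\text{for infinitely many }k .$$

**Proof.** Choose a continuously differentiable $G$, supported in $[-1,1]$, with $|G|,|G'|\le1$ and $G'=1/4$ on $[-1/2,1/2]$. For $s\ge1$, let $a_s=10^{-s}/2$. Choose $K_s\ge s$ with $\eta_{K_s}\le a_s/(576s)$, and put $\delta_s=(a_s/288)^{K_s}/(4s)$. With independent $\xi_{s,i}$, uniform on $[-1,1]$, define

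$$g(t)=t+\sum_{s\ge1}a_s\delta_s\sum_{i\in\mathbb Z}\xi_{s,i}\,G(t/\delta_s-i).$$

Then $|g'-1|\le1/9$, so each Newton step divides the distance to $\tau=g^{-1}(y)$ by at least 4.

Fix $y$ and $s$, drop the subscript $s$, and condition on the variables of all other levels. Let $\tilde g$ be $g$ without level $s$. Put $v=\tilde g^{-1}(y)$ and $e_k=|t_k-v|$. Then $|g-\tilde g|\le\delta$ and $|v-\tau|\le2\delta$.

If $e_k\ge3\delta$, all earlier iterates are at distance at least $3\delta$ from $t_k$. The variable at the node nearest to $t_k$ has then not been used. So $g'(t_k)$ has conditional density at most $2/a$, given the variables used earlier. In this case, put

$$Z_k=\frac1{ae_k}\left|t_k-\frac{\tilde g(t_k)-y}{g'(t_k)}-v\right|.$$

Then $e_{k+1}\ge aZ_ke_k-2\delta$, and $Z_k\le u$ has conditional probability at most $5u$. If $e_k<3\delta$, put $Z_k=1$. In either case, the conditional mean of $Z_k^{-1/2}$ is at most 6. By Markov's inequality, with probability at least $1-2^{1-K}$,

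$$Z_0\cdots Z_{k-1}\ge144^{-K}\qquad\text{for all }k\le K .$$

If also $e_0\ge1/s$, induction gives

$$e_k\ge e_0\prod_{i<k}(aZ_i/2)\ge4\delta,\qquad k\le K.$$

Hence $|t_K-\tau|\ge2\delta\ge\eta_K^K$. Unless $y=g(0)$, the condition $e_0\ge1/s$ holds for all large $s$. The Borel–Cantelli lemma and Fubini's theorem complete the proof. □

## 6. Illustrative Example

Let $S\subset\mathbb R$ be measurable, and suppose that both $S$ and its complement have positive measure in every interval. For $\theta\in[0,1]$, consider

$$\min_{x\in\mathbb R}\ 1-\int_0^x\mathbf 1_S(u)\,du,\qquad\text{s.t.}\quad x\le\theta .$$

Equating the two terms in (1) gives $\psi_\theta(t)=x-\theta$, where

$$t=1+\theta-x-\int_0^x\mathbf 1_S(u)\,du .$$

In every interval, $\psi_\theta'$ takes each of the values $-1$ and $-1/2$ on a set of positive measure. The Clarke generalized gradient is therefore $[-1,-1/2]$ at every point. The function $\psi_\theta$ is nowhere semismooth and is convex on no interval, so the convex and semismooth theories do not apply. Nevertheless, by Theorem 3.1, for almost every $\theta$, Algorithm S eventually takes only secant steps, and its error is $(o(1)/k)^{k/2}$.

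## 7. Concluding Remarks

The secant method, used on one example in Ref. 1, needs only a simple safeguard to attain the optimal exponent over all nonconvex problems at almost every right-hand side. The set $X$ may be discrete or infinite dimensional.

The results have four limitations.

First, we count exact evaluations. The cost of each global minimax problem is not addressed.

Second, nothing is asserted at a prescribed right-hand side. The uniform bound in Theorem 3.1(ii) is a bound on the mean.

Third, Theorem 4.1 is asymptotic. Its restart phase is an exhaustive search, for which we give no bound, and the Kuhn–Tucker point in Corollary 4.1 need not be a minimizer.

Fourth, Theorem 5.1 concerns equations and Chebyshev Lagrangians with bounded weights. Some restriction of this kind is necessary, since a single weight of order $1/\epsilon$, or a single exact penalty minimization, solves (13) to accuracy $\epsilon$.

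It remains open whether a deterministic method attains the exponent $1/2$ for Lipschitz systems in every dimension.
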